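# The Sample Complexity of Identifying the Best Markovian Arm on Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to find, with error probability $\delta$, the largest stationary mean among $K$ unknown finite irreducible Markov chains. In Theorem 5 we show that the change of measure lower bound $T^*\log(1/\delta)$ is attained within a factor $1+\epsilon$ at every $\delta$, up to a remainder that does not depend on $\delta$. The remainder is nearly linear in $T^*+R$, where $R$ is a resistance parameter, equal for reversible chains to the largest commute time. It has no other dependence on the number of states. For fixed $K$ this determines the sample complexity of every reversible instance up to logarithmic factors, and it gives the exact leading term once $\log(1/\delta)$ outweighs a logarithm and the chains have had time to explore (Corollary 6). The main tool is a finite sample Wilks inequality for the stationary mean (Theorem 3), in which the unknown transition probabilities cost only $3\log t$ after $t$ steps.

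**Keywords:** multi-armed bandits, best Markovian arm identification, profile likelihood, effective resistance

## 1. Introduction

Suppose that $K$ Markov chains are available to us, and that in each step we may advance one of them and see its new state and reward. We want to name the chain with the largest stationary mean reward, quickly and with probability of error at most $\delta$.

Lower bounds by change of measure entered the bandit literature through the regret problem, with Lai and Robbins (1985) for independent rewards and Anantharam et al. (1987) for Markovian ones. For identification with independent rewards, Garivier and Kaufmann (2016) showed that the sample complexity is asymptotically $T^*\log(1/\delta)$, where $1/T^*$ is a max-min relative entropy. Agrawal et al. (2020) extended this to nonparametric arms, and Degenne and Serré (2026) study when the constant is attainable. Moulos (2019a) formulated the lower bound for Markovian arms in non-asymptotic form and asked for the exact sample complexity. Moulos (2019b) came within a factor of four of it, as $\delta\to0$, in one-parameter exponential families.

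The closest work on arbitrary chains with $n$ states is that of Sethi et al. (2026). They test a composite hypothesis about one chain, and obtain the optimal constant as $\delta\to0$ by comparing a generalized likelihood ratio with the threshold

$$\log\frac1\delta+(n-1)\sum_x\log\Big(e\Big(1+\frac{N_x}{n-1}\Big)\Big),$$

where $N_x$ counts the visits to $x$. In the bandit problem the statistic gains about $1/T^*$ per sample, so such a threshold costs at least about $T^*(\log(1/\delta)+n^2)$ samples. The lower bound is then met only for $\delta$ below $e^{-n^2}$. For independent bounded rewards, a one-dimensional dual problem removes the size of the alphabet from the threshold (Honda and Takemura, 2010; Agrawal et al., 2021). For Markov chains the corresponding problem is not convex (Li et al., 2021). There are asymptotic Wilks theorems (Harari-Kermadec, 2011), and finite sample intervals that rely on estimating the spectral gap (Hsu et al., 2019), but neither yields $T^*$ at a given $\delta$.

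In this work we show that $T^*$ does describe the problem on large state spaces. We give a strategy that is correct for all irreducible chains, is told nothing about their mixing, and satisfies

$$\mathbb E[\tau]\le(1+\epsilon)\,T^*\log\frac1\delta+\tilde O\big(K\epsilon^{-5}(T^*+R)\big)$$

for every $\delta$. The parameter $R$ is of order $n$ for a random walk on a bounded degree expander. It is multiplied neither by $T^*$ nor by $\log(1/\delta)$. In Section 4 we show that an additive term of order $R$ is necessary on every reversible instance.

The upper bound, in Section 5, rests on the following observation. Relative entropy between stationary chains is invariant under time reversal. Consequently, the logarithm of the ratio of the stationary distributions of two nearby chains has small Dirichlet energy. A short stretch of the trajectory is enough to describe all such functions cheaply, and these functions are the only nuisance parameters that we have to pay for.

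## 2. Preliminaries

Let $S$ be a set of $n\ge2$ states and $f:S\to[0,1]$ a nonconstant reward function. An irreducible transition matrix $P$ has a stationary distribution $\pi=\pi_P$ and a stationary mean $\mu(P)=\sum_x\pi(x)f(x)$. We write $\pi\odot P(x,y)=\pi(x)P(x,y)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a nonnegative matrix $N$, a function $F$ on pairs and a function $g$ on states, let

$$N_x=\sum_yN(x,y),\qquad\langle N,F\rangle=\sum_{N(x,y)>0}N(x,y)F(x,y),\qquad\nabla g(x,y)=g(y)-g(x).$$

A *flow* is a nonnegative matrix $N$ whose $x$-th row and $x$-th column have the same positive sum, for each $x$. It defines the transition matrix $Q_N(x,y)=N(x,y)/N_x$, which leaves the measure $(N_x)$ invariant. We put

$$D_N(Q)=\sum_xN_x\,D\big(Q_N(x,\cdot)\,\|\,Q(x,\cdot)\big),\qquad D(P\|Q)=D_{\pi\odot P}(Q).$$

The second quantity is the stationary relative entropy. The cost of moving the mean past $m$ is

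$$I^+(m)=\inf\{D(P\|Q):\mu(Q)\ge m\},\qquad I^-(m)=\inf\{D(P\|Q):\mu(Q)\le m\}.$$

Here and below $Q$ ranges over all irreducible matrices, and $\inf\emptyset=\infty$.

Let $T_y=\inf\{s\ge0:X_s=y\}$ and $\mathcal E(g)=\langle\pi\odot P,(\nabla g)^2\rangle$. The *hitting time* and the *resistance* of $P$ are

$$H(P)=\max_{x,y}\mathbb E_xT_y,\qquad R(P)=\max_{x,y}\ \sup_{g\text{ nonconstant}}\frac{2(g(x)-g(y))^2}{\mathcal E(g)}.$$

Thus $R(P)$ is the largest commute time of the additive reversibilization of $P$ (Aldous and Fill, 2002, Chapter 3). In particular $R\le2H$ for reversible chains. For every chain, $R\le2/(\mathrm{gap}\cdot\min_x\pi(x))$, where gap is the spectral gap of the reversibilization. In Appendix A we check that $H\le R$ and $n\le R$.

## 3. Markovian Bandit Model

Each arm $a=1,\dots,K$, where $K\ge2$, has a known finite state space. Its irreducible transition matrix $P_a$ and its nonconstant reward function $f_a$ are unknown. Its stationary mean is $\mu_a$. The initial states are arbitrary. We observe the current state of each arm together with the reward of that state. Sampling an arm advances it by one transition, and the other arms do not move.

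A strategy consists of an adaptive sampling rule, a stopping time $\tau$ and a decision $\hat a$.

**Definition 1 ($\delta$-PC)** *A strategy is $\delta$-PC if $\mathbb P(\tau<\infty,\ \mu_{\hat a}<\max_a\mu_a)\le\delta$ for every instance and all initial states.*

We measure $\mathbb E[\tau]$ on instances with a unique best arm $a^*$. Let $\mathrm{Alt}$ be the set of tuples $(Q_1,\dots,Q_K)$, with every $D(P_a\|Q_a)$ finite, under which some arm has a larger mean than $a^*$. The rewards are kept fixed. Define

$$(T^*)^{-1}=\max_{w\in\mathcal M_1([K])}\ \inf_{Q\in\mathrm{Alt}}\ \sum_{a=1}^Kw_aD(P_a\|Q_a),$$

where $\mathcal M_1([K])$ is the probability simplex. We abbreviate

$$H_a=H(P_a),\qquad R=\max_aR(P_a),\qquad L=\log(1/\delta).$$

## 4. Lower Bound on the Sample Complexity

Part (a) below is Theorem 4 of Moulos (2019a), with hitting times replacing mean return times. We prove it again because Lemma 3 of that paper fails as stated. The two-state chain that switches with probability $p$ has mean return time $2$, so the lemma bounds the expected number of loops at the initial state in $t$ steps by $(t+2)/2$. That number tends to $t$ as $p\to0$. We use the Poisson equation instead, as do Moustakides (1999) and Sethi et al. (2026). We write $D_2$ for the binary relative entropy.

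**Proposition 2** *Fix an instance with a unique best arm and a $\delta$-PC strategy.*

*(a) If $\delta\le1/2$, then $\mathbb E[\tau]\ge T^*D_2(\delta\|1-\delta)-\sum_aH_a$ for all initial states.*

*(b) If $\delta\le1/8$, then $\mathbb E[\tau]\ge\frac18\sum_aH_a$ for some initial states.*

**Proof** We may assume $\mathbb E[\tau]<\infty$. Let $\tau_a$ be the number of samples of arm $a$, and $\tau_{a,x}$ the number of them taken from state $x$.

(a) For arm $a$, the function $h(z)=\mathbb E_zT_x$ solves $h-P_ah=1-1_{\{x\}}/\pi_a(x)$. Optional stopping gives $\mathbb E\tau_{a,x}\le\pi_a(x)(\mathbb E\tau_a+H_a)$. For $Q\in\mathrm{Alt}$, data processing on the event $\{\tau<\infty,\hat a=a^*\}$ therefore gives

$$D_2(\delta\|1-\delta)\le\sum_{a,x}\mathbb E\tau_{a,x}\,D(P_a(x,\cdot)\|Q_a(x,\cdot))\le\sum_a(\mathbb E\tau_a+H_a)D(P_a\|Q_a).$$

Normalize the weights and take the infimum over $Q$.

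(b) Start each arm $a$ at a state from which some state $y$ has expected hitting time $H_a$. Fix $a$. Change $f_a(y)$ to a value above $\mu_{a^*}$ if $a\ne a^*$, and to a value below the other means if $a=a^*$, keeping $f_a$ nonconstant. Also make $y$ nearly absorbing. Then $a^*$ is no longer optimal, and the two instances agree until arm $a$ visits $y$. Hence $\mathbb P(\tau_a\ge T_y)\ge1-2\delta$.

The Markov property gives $H_a\le s+\mathbb P(T_y>s)H_a$ for integers $s\ge0$, so $\mathbb P(T_y>H_a/2)\ge1/2$. Thus $\mathbb E\tau_a\ge(\frac12-2\delta)H_a/2\ge H_a/8$. ∎

Only part (b) uses the fact that rewards are unknown. With known rewards, the same proof gives the hitting times of those states $y$ whose reward already lies on the required side.

## 5. Upper Bound on the Sample Complexity

We first construct a statistic for a single chain, observed for $t$ steps from $X_0=o$. Call a closed walk from $o$ *well connected* if

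$$(g(x)-g(o))^2\le\sum_{\text{steps }e}(\nabla g(e))^2\qquad\text{for all }x\in S\text{ and }g:S\to\mathbb R.\tag{1}$$

This says that, with a unit resistor on every step, each state is within effective resistance one of $o$. Such a walk visits every state, and so reveals $f$.

Cut the trajectory into *blocks*, ending each block at the first return to $o$ at which it is well connected. By recurrence and the strong Markov property, the blocks are finite and i.i.d. Fix $\eta\in(0,1/10]$ and let

$$J=\lceil176\,\eta^{-3}\log^2(8n)\rceil .$$

If fewer than $J$ blocks are complete at time $t$, set $Z_t^\pm\equiv0$. Otherwise let $N$ be the flow of transition counts in the complete blocks, and set

$$Z_t^+(m)=\inf\{D_N(Q):\mu(Q)\ge m\},\qquad Z_t^-(m)=\inf\{D_N(Q):\mu(Q)\le m\}.$$

These are the one-sided profile log-likelihood ratios for the stationary mean. The next theorem, proved in Appendix B, bounds them under the null hypothesis.

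**Theorem 3** *For every irreducible $P$, every initial state, every $t\ge1$ and every $m\le\mu(P)$,*

$$\mathbb E\exp\big((1-5\eta)Z_t^+(m)\big)\le t^3.$$

*The same bound holds for $Z_t^-(m)$ when $m\ge\mu(P)$.*

In particular, the values of $m$ with $(1-5\eta)Z^\pm_t(m)\le\log(2t^3/\delta)$ form a confidence interval for $\mu(P)$ that is valid for every irreducible chain.

An infimum over a nonconvex set of dimension $n(n-1)$ could be far below its population value. The next theorem, proved in Appendix C, shows that it is not.

**Theorem 4** *There is an absolute constant $C_0\ge5$ with the following property. Let $\eta\le1/(4C_0)$, $B\ge2$, and $C_0\eta^{-4}R(P)\log^3B\le t\le B$. From any initial state, with probability at least $1-B^{-2}$, for both signs and all $m$,*

$$(1-C_0\eta)\,tI^\pm(m)-\frac{C_0\log B}{\eta}\ \le\ Z_t^\pm(m)\ \le\ (1+C_0\eta)\,tI^\pm(m)+\frac{C_0\log B}{\eta}.$$

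Our strategy follows a pilot experiment by a planned one, in the manner of Kiefer and Sacks (1963). Fix $\eta\le1/(4C_0)$ and let $\alpha=C_0\eta$. In round $i=1,2,\dots$ put

$$B=B_i=\frac{K2^i}{\eta},\qquad\beta=L+7\log B,\qquad\rho=\frac{C_0K\log B}{\eta^2},\qquad\gamma=\frac{1+\alpha}{(1-\alpha)^2}\beta+6\rho .$$

The round has three steps.

- *Pilot.* Sample every arm $2^i$ times. From these samples compute $\hat I_a^\pm=2^{-i}Z^\pm_{2^i}$.
- *Plan.* Look for an arm $\hat a$ and integers $t_a\ge2^i$ with $\sum_at_a\le B$ such that
$$t_{\hat a}\hat I^-_{\hat a}(m)+t_b\hat I_b^+(m)\ge\gamma\qquad\text{for all }b\ne\hat a\text{ and all }m.$$
If there are none, go to the next round. Otherwise choose a solution that minimizes $\sum_at_a$.
- *Test.* Take $t_a$ new samples of each arm $a$, and compute $Z_a^\pm$ from these alone. Stop and output $\hat a$ if
$$(1-5\eta)\big(Z_{\hat a}^-(m)+Z_b^+(m)\big)\ge\beta\qquad\text{for all }b\ne\hat a\text{ and all }m.$$

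We can now state the main result.

**Theorem 5** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and take $\eta=c\epsilon$ for a small absolute constant $c$. The strategy is $\delta$-PC. On every instance with a unique best arm, and from all initial states,*

$$\mathbb E[\tau]\le(1+\epsilon)\,T^*\log\frac1\delta+CK\big(\epsilon^{-3}T^*\Lambda+\epsilon^{-5}R\Lambda^3\big),\qquad\Lambda=\log\frac{K(T^*+R)}{\epsilon}.$$

**Proof** *Correctness.* Condition on the past at the start of the test of round $i$, and suppose that $\mu_b>\mu_{\hat a}$ for some $b$. The new trajectories of the two arms are independent. Apply Theorem 3 to both with $m=\mu_{\hat a}$. By Markov's inequality the round stops with probability at most $B_i^6e^{-\beta}=\delta/B_i$. These probabilities sum to at most $\delta$.

*Good rounds.* Let $\bar B=C_1K(\eta^{-3}T^*\Lambda_\eta+\eta^{-5}R\Lambda_\eta^3)$, where $\Lambda_\eta=\log(K(T^*+R)/\eta)$ and $C_1$ is a large absolute constant. If $B_i\ge\bar B$, then Theorem 4 applies with $B=B_i$ to every trajectory of round $i$. Call such a round *good* if the conclusion of that theorem holds for all of its trajectories, and *bad* otherwise. It is bad with probability at most $2KB_i^{-2}$.

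In a good round, for $2^i\le t_a\le B$,

$$(1-\alpha)t_aI_a^\pm-\rho\le t_a\hat I_a^\pm\le(1+\alpha)t_aI_a^\pm+\rho,\tag{2}$$

and any test statistics satisfy $Z_a^\pm\ge(1-\alpha)t_aI_a^\pm-\rho$. So if a test is run, then

$$Z_{\hat a}^-(m)+Z_b^+(m)\ge\frac{1-\alpha}{1+\alpha}(\gamma-2\rho)-2\rho\ge\frac\beta{1-\alpha},$$

and the strategy stops. We used $5\eta\le\alpha\le1/4$.

*The length of the plan.* Let $w$ attain the maximum that defines $T^*$. By Lemma 7,

$$w_{a^*}I_{a^*}^-(m)+w_bI_b^+(m)\ge1/T^*$$

whenever both costs are finite. Consider $\hat a=a^*$ and $t_a=2^i+\lceil w_aT^*(\gamma+2\rho)/(1-\alpha)\rceil$. By (2), this plan is admissible in a good round provided that its length is at most $B_i$. For $B_i\ge\bar B$ its length is at most

$$A+CK\eta^{-2}T^*\log B_i+2\eta B_i\le A+3\eta B_i,\qquad\text{where }A=(1+C\eta)T^*L.$$

Hence any test in a good round has length at most $A+3\eta B_i$. (If this number exceeds $B_i$, the claim is trivial.) Let $i_1$ be the first round with $B_i\ge\bar B+2A$. A good round $i\ge i_1$ does run a test, and therefore stops.

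*The total cost.* Round $i$ uses at most $2B_i$ samples, and every round falls into one of three classes.

- The rounds with $B_i<\bar B$ use at most $4\bar B$ samples.
- The good rounds up to $i_1$ contain at most one test, so they use at most $A+5\eta B_{i_1}$ samples.
- Any other round is bad or immediately follows a bad round. The expected cost of these is at most $\sum_i6B_i\cdot2KB_i^{-2}\le12$.

Since $B_{i_1}\le2\bar B+4A$, we obtain $\mathbb E[\tau]\le(1+C\eta)T^*L+C\bar B$. ∎

Combining Theorem 5 with Proposition 2 gives the following. For part (a), let $\epsilon\to0$ slowly. For part (b), take $\epsilon=1$ and use $R\le2\max_aH_a$.

**Corollary 6** *Let $\Lambda_1=\log(K(T^*+R))$. The infima below are over $\delta$-PC strategies.*

*(a) Along any sequence of instances, initial states and levels with $K\Lambda_1=o(L)$ and $KR\Lambda_1^3=o(T^*L)$,*

$$\inf\mathbb E[\tau]=(1+o(1))\,T^*\log(1/\delta).$$

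*(b) If the arms are reversible and $\delta\le1/8$, then*

$$c\Big(T^*L+\sum_aH_a\Big)\le\inf\ \max_{\text{initial states}}\mathbb E[\tau]\le CK\Lambda_1^3\Big(T^*L+\sum_aH_a\Big).$$

The state spaces in part (a) may grow along the sequence.

## 6. Conclusion

For unknown finite Markov chains, the change of measure bound gives the sample complexity with its exact constant, after an additive cost for exploring the states and a logarithmic correction to $\log(1/\delta)$. Three questions remain open. For nonreversible chains $R$ can be much larger than $H$, as on a lazy directed cycle, and we do not know whether $H$ can replace it. We have not optimized the dependence of the remainder on $K$ and $\epsilon$. Finally, our statistic is the value of a nonconvex program, and we make no claim about the time needed to compute it.

## Appendix A. Markov Chains and Flows

In the appendices $R=R(P)$. We treat the sign $+$, since the other sign follows on replacing $f$ by $1-f$.

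**Lemma 7** *(a) Let $T_x^+=\inf\{s\ge1:X_s=x\}$. Then $\mathbb E_zT_x^+\le R$ for all $z,x$. In particular $H\le R$ and $n\le R$.*

*(b) The map $I^+:\mathbb R\to[0,\infty]$ is nondecreasing and continuous. It vanishes exactly for $m\le\mu(P)$. It is finite exactly for $m<\max f$, and the infimum is then attained.*

*(c) In the bandit model $T^*<\infty$. An optimal $w$ satisfies $w_{a^*}I_{a^*}^-(m)+w_bI_b^+(m)\ge1/T^*$ for $b\ne a^*$, whenever both costs are finite.*

**Proof** (a) For $x\ne y$ let $g(z)=\mathbb P_z(T_x<T_y)$. Then

$$\tfrac12\mathcal E(g)=\sum_z\pi(z)g(z)(g-Pg)(z)=\pi(x)\mathbb P_x(T_y<T_x^+)=\frac1{\mathbb E_xT_y+\mathbb E_yT_x}.$$

The last identity holds for every irreducible chain (Aldous and Fill, 2002, Chapter 2). So all commute times are at most $R$, and so is $\mathbb E_xT_x^+=1/\pi(x)$.

(b) The sublevel sets of $D(P\|\cdot)$ are compact sets of irreducible matrices, on which $\mu$ is continuous. This gives attainment, lower semicontinuity, and positivity for $m>\mu(P)$. Matrices with equal positive rows give finiteness for $m<\max f$. Adding to $\pi_Q\odot Q$ a small loop at a maximizer of $f$ strictly raises $\mu(Q)$ and changes $D(P\|Q)$ arbitrarily little. This gives right continuity.

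(c) Under any element of $\mathrm{Alt}$, the mean of some arm has reached or crossed the midpoint of the two largest means. So (b) gives $T^*<\infty$. For the inequality, take the two minimizers, add a small loop to arm $b$ as above, and leave the other arms unchanged. The result lies in $\mathrm{Alt}$. ∎

Let $\phi(u)=e^u-1-u$ and $\psi(u)=\min(u^2,|u|)$. We have $\psi\le e\phi$ and $\psi(u-v)\le4\psi(u)+4\psi(v)$. The next lemma is the time reversal observation of the introduction.

**Lemma 8** *Let $N,W$ be flows with $W>0$ on the support of $N$, and let $\lambda:S\to(0,\infty)$. On the support of $N$ define*

$$u(x,y)=\log\frac{W(x,y)}{\lambda(x)N(x,y)},\qquad u^*=u-\nabla\log\lambda,$$

*and let $\Phi=\sum_xW_x/\lambda(x)-\langle N,1+u\rangle$. Then*

$$\langle N,\phi(u)\rangle\le\Phi,\qquad\langle N,\phi(u^*)\rangle\le\Phi,\qquad\langle N,\psi(\nabla\log\lambda)\rangle\le22\Phi.$$

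*Moreover $D_N(Q_W)\le\Phi$, with equality if $\lambda(x)=W_x/N_x$.*

**Proof** Summing over rows gives $\langle N,e^u\rangle\le\sum_xW_x/\lambda(x)$. Summing over columns gives the same bound for $\langle N,e^{u^*}\rangle$, because $W$ is a flow. Also $\langle N,u^*\rangle=\langle N,u\rangle$, because $N$ is a flow. This proves the first two bounds. The third follows from $\nabla\log\lambda=u-u^*$ and $8e<22$. Finally,

$$D_N(Q_W)=-\langle N,u\rangle+\sum_xN_x\log\frac{W_x}{\lambda(x)N_x},$$

and $\log v\le v-1$, with equality at $v=1$. ∎

We will twice use the Donsker–Varadhan inequality

$$\log\int e^F\,d\nu\ge\int F\,d\nu'-D(\nu'\|\nu),\tag{3}$$

with $\nu'$ a random perturbation of a point that depends on the data. This is the PAC-Bayesian method; see Catoni (2007).

## Appendix B. Proof of Theorem 3

By monotonicity we may take $m=\mu(P)$. We may also assume $t\ge J$, since otherwise $Z_t^+=0$. Solving the Poisson equation and rescaling gives a function $d$ and a number $\kappa>0$ with

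$$d-Pd=\kappa(m-f),\qquad\min d=0,\qquad\max d=1.$$

Put

$$\xi(x,y)=d(y)-Pd(x)=\nabla d(x,y)+\kappa(m-f(x)),$$

and write $\lambda\xi$ for $\lambda(x)\xi(x,y)$. If $\lambda\ge0$ and $\lambda\,Pd\le1$, the product of the factors $1+\lambda\xi$ along the trajectory is a nonnegative martingale. Its product over one block therefore has expectation at most one.

### B.1. A Martingale with Weights of Small Energy

**Lemma 9** *Let $N$ count the transitions of a closed walk of length at most $t$ that visits every state. Suppose that $2\le z<\inf\{D_N(Q):\mu(Q)\ge m\}$. Then there is $\lambda>0$ with $\lambda\,Pd<1$ such that*

$$\langle N,\log(1+\lambda\xi)\rangle\ge z-1,\qquad\langle N,\psi(\nabla\log\lambda)\rangle\le22z,\qquad\|\log\lambda\|_\infty\le2t+24z.$$

**Proof** Add $\theta>0$ to every entry of $N$, obtaining a positive flow $N^\theta$. For $\lambda\ge0$ let

$$\Phi(\lambda)=\big\langle N^\theta,\phi(-\log(1+\lambda\xi))\big\rangle,$$

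with value $\infty$ unless $\lambda\,Pd<1$. This is a continuous map into $[0,\infty]$. The function $v\mapsto\phi(-\log(1+v))$ has derivative $v/(1+v)^2$ and diverges at $-1$ and at $\infty$. Every row of $\xi$ has a nonzero entry. So for each probability vector $p$ there is exactly one positive multiple $\lambda_p$ of $p$ with $\Phi(\lambda_p)=z$, and it depends continuously on $p$.

Map $p$ to the invariant distribution of the continuous time chain with the positive jump rates $N^\theta/(1+\lambda_p\xi)$. By Brouwer's theorem this map has a fixed point $p$, which is positive. For $\lambda=\lambda_p$, the matrix

$$W(x,y)=\frac{\lambda(x)N^\theta(x,y)}{1+\lambda(x)\xi(x,y)}$$

is then a flow. Lemma 8 applies to $N^\theta,W,\lambda$, with $u=-\log(1+\lambda\xi)$ and $\Phi=z$. It gives the second claim, as well as $D_{N^\theta}(Q_W)\le z$. Hence

$$D_N(Q_W)\le z+\langle N,\log Q_N\rangle-\langle N^\theta,\log Q_{N^\theta}\rangle.$$

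The right side tends to $z$ as $\theta\to0$. For small $\theta$, the assumption on $z$ thus forces $\mu(Q_W)<m$. Since $W$ is a flow,

$$\langle N^\theta,\log(1+\lambda\xi)\rangle=z+\langle W,\xi\rangle=z+\kappa\sum_xW_x(m-f(x))>z.\tag{4}$$

It remains to bound $\lambda$ and remove $\theta$. Summing $|v|\le1+\psi(v)$ along the walk shows that $\log\lambda$ varies by at most $t+22z$. The walk has a step $(x,y)$ with $d(y)=1$, and on this step

$$\log\lambda(x)\le-u\le1+\phi(u)\le1+z.$$

So $\log\lambda\le t+23z+1$, uniformly in $\theta$. For small $\theta$ the added entries then contribute at most $1$ to (4), which proves the first claim. That claim implies $1\le\langle N,\lambda\xi\rangle\le t\max\lambda$. Hence $\log\lambda\ge-\log t-t-22z$. ∎

### B.2. A Prior Built from One Block

Fix integers $z\ge2$ and $j\in[J,t]$, and consider the first $j$ blocks of the infinite trajectory. For each $i\le j$ we build a distribution $\nu_i$ of weights that depends on the data only through block $i$.

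By (1) there are vectors $\vartheta_x$, indexed by the steps of block $i$, such that $\|\vartheta_x\|_2\le1$ and

$$g(x)-g(o)=\sum_e\vartheta_x(e)\nabla g(e)\qquad\text{for all }g.$$

Let $V=(V_e)$ have independent coordinates with density $e^{-|v|/\sigma}/(2\sigma)$, where $\sigma=\eta/(2\log 8n)$. Since $\mathbb E\exp(\vartheta_x\cdot V/(2\sigma))\le e^{1/2}$, the symmetric event

$$\mathcal O=\{\max_x|\vartheta_x\cdot V|\le\eta\}$$

has probability at least $1/2$. Let $a_x=e^{-\eta}/\mathbb E[e^{\vartheta_x\cdot V}\mid\mathcal O]$. By symmetry and Jensen's inequality, $a_x\le e^{-\eta}$.

Let $U$ be independent of $V$ and uniform on $[-2tz,2tz]$. Let $\nu_i$ be the law of $(U,V)$, and associate with $(U,V)$ the weights

$$\tilde\lambda(x)=\min\{a_xe^{U+\vartheta_x\cdot V},\ 1/Pd(x)\}.$$

Let $N^{(i)}$ count the transitions of block $i$, and let $N=\sum_{i\le j}N^{(i)}$. Define

$$M_i=\int\exp\big\langle N-N^{(i)},\log(1+\tilde\lambda\xi)\big\rangle\,d\nu_i,\qquad M=\frac1j\sum_{i\le j}M_i.$$

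The blocks are independent, so $\mathbb EM\le1$.

Now suppose that exactly $j$ blocks are complete at time $t$, and that $Z_t^+(m)>z$. Take $\lambda$ from Lemma 9. Let $\nu_i'$ be the law of

$$U=\log\lambda(o)+U',\qquad V_e=v_e+V_e',\qquad\text{where }v_e=\nabla\log\lambda(e).$$

Here $U'$ is uniform on $[-\eta,0]$, and $V'$ is an independent copy of $V$ conditioned on $\mathcal O$. This $U$ lies in $[-2tz,2tz]$, because $t\ge J$ and $z\ge2$.

*The gain under $\nu_i'$.* We have $\tilde\lambda=\omega\lambda$, where $\omega(x)=a_xe^{U'+\vartheta_x\cdot V'}\in[0,1]$. By the choice of $a_x$, the mean $\bar\omega$ of $\omega(x)$ is the same for all $x$ and $i$, and $\bar\omega\ge e^{-2\eta}$. Concavity gives $\log(1+\omega\lambda\xi)\ge\omega\log(1+\lambda\xi)$. Therefore

$$\int\big\langle N-N^{(i)},\log(1+\tilde\lambda\xi)\big\rangle\,d\nu_i'\ge\bar\omega\,\big\langle N-N^{(i)},\log(1+\lambda\xi)\big\rangle.$$

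*The relative entropy.* By symmetry of $V'$, and since $\mathbb P(\mathcal O)\ge1/2$,

$$\mathbb E\big[|v_e+V_e'|-|V_e'|\big]=\mathbb E(|v_e|-|V_e'|)^+\le2\min\Big(|v_e|,\frac{v_e^2}{2\sigma}\Big).$$

It follows that

$$D(\nu_i'\|\nu_i)\le\log\frac{8tz}\eta+\frac2{\sigma^2}\big\langle N^{(i)},\psi(\nabla\log\lambda)\big\rangle.$$

*Averaging over the blocks.* Apply (3) to each $M_i$ and average over $i$. By Jensen's inequality, Lemma 9 and the definition of $J$,

$$\log M\ge\bar\omega\Big(1-\frac1j\Big)(z-1)-\frac{44z}{\sigma^2j}-\log\frac{8tz}\eta\ge(1-4\eta)z-\log\frac{8etz}\eta.$$

Markov's inequality and a union bound over $j$ now give

$$\mathbb P(Z_t^+(m)>z)\le8e\,t^2z\,\eta^{-1}e^{-(1-4\eta)z}.$$

Since $\sum_zze^{-\eta z}\le\eta^{-2}$ and $t\ge176\eta^{-3}$, we conclude that

$$\mathbb Ee^{(1-5\eta)Z_t^+(m)}\le e^2+8e^2t^2\eta^{-3}\le t^3.\qquad∎$$

## Appendix C. Proof of Theorem 4

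The constants $c,C$ below do not depend on $C_0$, which is chosen last. Note that $n\le R\le t\le B$. Let $N$ count the transitions in the complete blocks, and let $N'$ count all $t$ transitions.

Let $\mathcal H$ be the space of functions that vanish at $o$, with squared norm $\mathcal E$. Let $k_x\in\mathcal H$ represent evaluation at $x$. By the definition of $R$, we have $\mathcal E(k_x)\le R$.

### C.1. The Empirical Network

**Lemma 10** *With probability at least $1-B^{-3}$, at least $J$ blocks are complete, all $N_x$ and $N_x'$ lie within $(1\pm\eta)t\pi(x)$, and $\langle N,(\nabla g)^2\rangle\ge t\mathcal E(g)/8$ for all $g$.*

**Proof** Let $T=T_x^+$. The inequality $T^k\le k\sum_{s<T}(T-s)^{k-1}$, the Markov property and Lemma 7 give

$$\mathbb E_zT^k\le k!\,R^{k-1}\,\mathbb E_zT.$$

Thus the first visit to $x$ has an exponential tail of scale $R$. The later return times are i.i.d. with mean $1/\pi(x)$, and they satisfy Bernstein's moment condition with variance factor $2R/\pi(x)$ and scale $R$. By Bernstein's inequality, from any start and for $\theta\in(0,1)$,

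$$\mathbb P\big(|\#\{r<s:X_r=x\}-s\pi(x)|>\theta s\pi(x)\big)\le Ce^{-c\theta^2s/R}.\tag{5}$$

Split time into windows of length $s_0=\lceil CR\log B\rceil$. Within a window, generate the exits from each state from independent i.i.d. lists. By (5), except with probability $B^{-6}$, the window uses the first $\lceil s_0\pi(x)/2\rceil$ entries of the list of every $x$.

We now argue as in Spielman and Srivastava (2011). Each of these entries $e$ defines a quadratic form $(\nabla g(e))^2$ on $\mathcal H$ of norm at most $R$. The forms are independent, and their expected sum is at least $s_0\mathcal E/2$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) says that independent positive semidefinite operators of norm at most $R$, in dimension at most $n$ and with expected sum at least $a\,\mathrm{Id}$, have sum at least $\frac a2\mathrm{Id}$ except with probability $ne^{-a/(8R)}$.

So, except with probability $2B^{-5}$, every complete window visits all states and has $\sum_e(\nabla g(e))^2\ge s_0\mathcal E(g)/4$ for all $g$. Since $s_0\ge4R$, a closed walk from $o$ that contains a window satisfies (1). Hence a block that starts by time $t-3s_0$ has length at most $3s_0$.

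There are therefore at least $t/(3s_0)-1\ge J$ complete blocks. They cover at least $t-3s_0$ steps and at least $t/(2s_0)$ windows. Finally apply (5) with $\theta=\eta/2$ at the times $t-3s_0$ and $t$. ∎

### C.2. Coding the Stationary Distributions

Fix $m$ with $I=I^+(m)\in(0,\infty)$. Let

$$\Omega=\eta^2tI+\log B,\qquad\Psi(g)=\langle\pi\odot P,\psi(\nabla g)\rangle,\qquad\mathcal G=\{g\in\mathcal H:\Psi(g)\le528I\}.$$

The *layers* of $g$ are the functions $h_l=\min((g-l)^+,1)$ for $l\in\mathbb Z$. On each pair, $\sum_l|\nabla h_l|=|\nabla g|$. At most $|\nabla g|+2$ terms are nonzero, and at most two if $|\nabla g|\le1$. By Cauchy–Schwarz,

$$\tfrac13\psi(\nabla g)\le\sum_l(\nabla h_l)^2\le\psi(\nabla g).\tag{6}$$

We encode a layer $h$ with the graph perceptron of Herbster and Pontil (2006). Start from the constant function $\hat h=h(o)\in\{0,1\}$. While some $x$ has $|h(x)-\hat h(x)|>\eta$, take the first such $x$ in a fixed order. Add $\pm(\eta/R)k_x$ to $\hat h$, with the sign of $h(x)-\hat h(x)$, and record $(x,\pm)$.

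Each step lowers $\mathcal E(h-\hat h)$ by at least $\eta^2/R$. So we obtain a *word* of length at most $R\mathcal E(h)/\eta^2$. Together with $h(o)$, it determines a function $\hat h$ with $\|h-\hat h\|_\infty\le\eta$.

A layer that takes both values $0$ and $1$ has $\mathcal E(h_l)\ge1/R$. Hence $\|g\|_\infty\le528RI+1$ on $\mathcal G$. The *code* of $g\in\mathcal G$ is the list of its words for $|l|\le528RI+2$, separated by commas; the other layers are constant. The words have total length at most $CRI/\eta^2$. Since $R\log B\le\eta^4t$, there are at most $e^{C\Omega}$ codes.

If two functions have the same code, their layers differ by at most $2\eta<1$. Thus the functions differ by at most $4\eta$. For each code fix a representative $g_0\in\mathcal G$, and define

$$Y(x,y)=\sum_l1\{\hat h_l(x)\ge\tfrac34,\ \hat h_l(y)\le\tfrac14\}.$$

Write $\Delta=-\nabla g_0$. The $l$-th indicator equals one if $g_0(x)\ge l+1$ and $g_0(y)\le l$. It vanishes unless $h_l(x)-h_l(y)\ge1/4$. Therefore

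$$Y\ge\Delta^+-2,\qquad Y\le16\psi(\Delta),\qquad Y\le\Delta+2\ \text{ wherever }Y\ge1.\tag{7}$$

### C.3. One Test Function for Each Code

For a function $F$ on pairs write $PF(x)=\sum_yP(x,y)F(x,y)$. Given a code, let $\mathcal W$ be the set of flows $W$ such that

$$e^{-6\eta}\le\frac{W_xe^{-g_0(x)}}{\pi(x)}\le e^{6\eta}\ \text{ for all }x,\qquad\sum_xW_x(f(x)-m)\ge0.$$

This set is compact and convex. Discard the code if $\mathcal W$ is empty. Otherwise let $W^*$ minimize the lower semicontinuous function

$$W\mapsto\sum_xe^{-g_0(x)}W_x\,D(P(x,\cdot)\|Q_W(x,\cdot))$$

over $\mathcal W$, and let $G$ be the minimum. It is finite, because $\mathcal W$ contains a positive flow of rank one. Hence $Q^*=Q_{W^*}$ is positive on the support of $P$. It is therefore irreducible, and $\mu(Q^*)\ge m$. We have

$$I\le D(P\|Q^*)\le e^{6\eta}G,\qquad G\le e^{6\eta}D(P\|Q_W)\ \text{ for all }W\in\mathcal W.\tag{8}$$

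Let $r=P/Q^*$ and $F=\log r$ on the support of $P$, and let $r=0$ elsewhere.

**Lemma 11** *For every $W\in\mathcal W$,*

$$\sum_xe^{-g_0(x)}W_x\big(PF(x)+1-Q_Wr(x)\big)\ge G.\tag{9}$$

*Moreover, $\tilde F=F-Y$ satisfies $\langle\pi\odot P,\ Y+\phi(|\tilde F|)\rangle\le CG$.*

**Proof** At $W^*$, the partial derivative of the objective in $W(x,y)$ is $e^{-g_0(x)}(PF(x)+1-r(x,y))$. Since $Q^*r=1$, first order optimality gives (9).

Next we bound $F$ from above. Fix $(x,y)$ in the support of $P$. Since $Q^*r(x)=1$, some $y'$ has $W^*(x,y')>0$ and $r(x,y')\le1$. Also

$$\sum_{x'}W^*(x',y)e^{-g_0(x')}r(x',y)=\sum_{x'}e^{-g_0(x')}W^*_{x'}P(x',y)\le e^{6\eta}\pi(y)\le e^{12\eta-g_0(y)}W_y^*.$$

So some $x'$ has $W^*(x',y)>0$ and $e^{-g_0(x')}r(x',y)\le e^{12\eta-g_0(y)}$.

Move a small mass from $(x,y')$ to $(x,y)$, and the same mass from $(x',y)$ to $(x',y')$. All row and column sums are preserved, so the derivative in this direction is nonnegative. This gives

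$$r(x,y)\le1+e^{12\eta+\Delta(x,y)}.$$

Thus $F\le\Delta^++2$, and $\tilde F\le4$ by (7).

Apply Lemma 8 to $\pi\odot P$ and $W^*$, with $\lambda(x)=W_x^*/\pi(x)$. Then $u=-F$, $|u^*-(\Delta-F)|\le12\eta$ and $\Phi=D(P\|Q^*)$. There are two cases.

- Where $Y=0$, we have $\tilde F=-u\le4$, so $\phi(|\tilde F|)\le C\phi(u)$.
- Where $Y\ge1$, (7) gives $-\tilde F\le u^*+4$, so $\phi(|\tilde F|)\le e^4(1+e^{u^*})\le C(Y+\phi(u^*))$.

Finally $\langle\pi\odot P,Y\rangle\le16\Psi(g_0)\le CI$. The claim follows from Lemma 8 and (8). ∎

### C.4. Uniform Control of the Noise

For the counts $N^s$ of the first $s$ transitions, let

$$M^s_x(F)=\sum_y\big(N^s(x,y)-N_x^sP(x,y)\big)F(x,y).$$

We drop the superscript when $N^s$ is $N$ or $N'$.

**Lemma 12** *On the event of Lemma 10, the following holds outside two events: one of probability $B^{-4}$ that does not depend on $m$, and one of probability $e^{-5\Omega}$. For every retained code and every $g\in\mathcal G$ with that code, for both $N$ and $N'$,*

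$$\Big|\sum_x\zeta(x)M_x(F)\Big|\le C\Big(\eta tG+\frac{\log B}\eta\Big),\qquad\text{where }\zeta=e^{g-g_0}.$$

**Proof** For $|\theta|\le1$ we have $\phi(\theta v)\le\theta^2\phi(|v|)$. So for any function $F'$ on pairs and any $\theta:S\to[-1,1]$,

$$\exp\Big(\sum_x\theta(x)M_x^s(F')-\sum_x\theta(x)^2N_x^s\,P\phi(|F'|)(x)\Big)\tag{10}$$

is a supermartingale in $s$. We treat $Y$ and $\tilde F$ separately.

*The term $Y$.* A word of length $k\ge1$ and an initial value in $\{0,1\}$ determine the function $F'=1\{\hat h(x)\ge\frac34,\hat h(y)\le\frac14\}$. There are $2(2n)^k$ such choices. Apply Ville's inequality to (10) with $\theta\equiv\pm\eta$. Except with probability $B^{-4}$, for all words and all $s$,

$$\Big|\sum_xM_x^s(F')\Big|\le\eta\sum_xN_x^sPF'(x)+\frac{Ck\log B}\eta.$$

Empty words contribute nothing to $Y$. Summing over the words of a code, and using Lemma 11, gives

$$\Big|\sum_xM_x(Y)\Big|\le C\eta tG+C\eta^{-3}RI\log B\le C\eta tG.$$

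Since $Y\ge0$, we also have $\sum_x|M_x(Y)|\le\sum_xM_x(Y)+2\sum_xN^s_xPY(x)\le CtG$. As $|\zeta-1|\le5\eta$, it follows that $|\sum_x\zeta(x)M_x(Y)|\le C\eta tG$.

*The term $\tilde F$.* Let $\Gamma$ be the standard Gaussian vector of $\mathcal H$, multiplied by $\eta/\sqrt{2R\log4n}$. Then $\|\Gamma\|_\infty\le\eta$ with probability at least $1/2$.

Take $F'=\tilde F$ in (10) and integrate over $\theta=\pm\eta+\Gamma$, discarding the part where $\|\theta\|_\infty>1$. By Ville's inequality and the bound on the number of codes, except with probability $e^{-5\Omega}$ none of these mixtures ever exceeds $e^{C\Omega}$.

Apply (3) with $\nu'$ the law of $\pm\eta\zeta+\Gamma$, conditioned on $\|\Gamma\|_\infty\le\eta$. Under $\nu'$ the mean of $\theta$ is $\pm\eta\zeta$, and $\|\theta\|_\infty\le3\eta$. The shift $\pm\eta(\zeta-1)$ lies in $\mathcal H$ and the conditioning is symmetric, so the relative entropy is at most $\log2+R\,\mathcal E(\zeta)\log4n$. Since $|\nabla(g-g_0)|\le8\eta\le1$,

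$$\mathcal E(\zeta)\le C\Psi(g-g_0)\le C(\Psi(g)+\Psi(g_0))\le CI.$$

With Lemma 11 we obtain

$$\eta\Big|\sum_x\zeta(x)M_x(\tilde F)\Big|\le C\eta^2tG+CRI\log B+C\Omega\le C(\eta^2tG+\log B).\qquad∎$$

### C.5. Completing the Proof

We work on the events of Lemmas 10 and 12.

*The lower bound at $m$.* It suffices to consider $Q$ with $\mu(Q)\ge m$ and $D_N(Q)\le tI$. Let $W$ be the multiple of $\pi_Q\odot Q$ with $W_o=N_o/t$, and let $g(x)=\log(tW_x/N_x)$. By (6), Lemma 10 and Lemma 8,

$$\Psi(g)\le3\sum_l\mathcal E(h_l)\le\frac{24}t\langle N,\psi(\nabla g)\rangle\le\frac{528}tD_N(Q).$$

So $g\in\mathcal G$. Since $\|g-g_0\|_\infty\le4\eta$, the flow $W$ belongs to the set $\mathcal W$ of the code of $g$.

The inequality $\log v\le v-1$ gives

$$D(Q_N(x,\cdot)\|Q(x,\cdot))\ge Q_NF(x)+1-Qr(x).$$

Multiply by $\zeta(x)N_x=te^{-g_0(x)}W_x$ and sum over $x$. By (9),

$$e^{4\eta}D_N(Q)\ge tG+\sum_x\zeta(x)M_x(F).$$

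Lemma 12 and (8) now give $Z_t^+(m)\ge(1-C\eta)tI-C\eta^{-1}\log B$.

*The upper bound at $m$.* Let $Q$ attain $I^+(m)$. Let $W$ be the multiple of $\pi_Q\odot Q$ with $W_o=\pi(o)$, and let $g(x)=\log(W_x/\pi(x))$. Lemma 8 gives $\Psi(g)\le22I$. So $g\in\mathcal G$, and $W$ lies in the set $\mathcal W$ of its code. This code is not random, and for it (8) gives $G\le e^{6\eta}I$.

Change measure from $P$ to $Q^*$, and apply Theorem 3 under $Q^*$:

$$\mathbb E_P\exp\big((1-5\eta)Z_t^+(m)-\langle N',F\rangle\big)\le t^3.$$

So $(1-5\eta)Z_t^+(m)\le\langle N',F\rangle+8\Omega$, except with probability $e^{-5\Omega}$. Lemma 12 with $g=g_0$, together with (8), gives

$$\langle N',F\rangle\le(1+\eta)tD(P\|Q^*)+\sum_xM_x(F)\le(1+C\eta)tI+C\eta^{-1}\log B.$$

This proves the upper bound at $m$.

*All $m$ at once.* By Lemma 7, for each integer $k\ge1$ there is a smallest $m_k$ with $tI^+(m_k)=k$. Apply the two bounds at every $m_k$. The exceptional events that depend on $m$ have total probability at most

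$$2\sum_{k\ge1}B^{-5}e^{-5\eta^2k}\le B^{-4}.$$

Both $I^+$ and $Z_t^+$ are nonnegative and nondecreasing. So the bounds extend to all $m$ with $I^+(m)<\infty$, at an additive cost of at most $2$. If $I^+(m)=\infty$, then no $Q$ is feasible and $Z_t^+(m)=\infty$ as well. Counting both signs, the total probability of failure is at most $B^{-3}+3B^{-4}\le B^{-2}$. ∎
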